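# A short stability proof for linear model predictive control with a polyhedral terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main stability theorem of Grammatico and Pannocchia for linear model predictive control. The terminal set is a contractive polytope, and the terminal cost is its squared gauge, with any weight at or above their threshold. For every horizon, the origin is exponentially stable on the feasible set, and hence on the maximal controllable set when that is the terminal set. The input weight is positive definite and the state weight is any positive semidefinite matrix. The proof applies one elementary inequality twice. It uses no infinite-horizon problem, Riccati equation, detectability assumption or general stability theorem. We also obtain robustness to small perturbations on exactly those compact sets whose nominal trajectories stay in the interior of the terminal set.

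## 1. Introduction

Stability of model predictive control (MPC) is usually proved by taking the optimal cost as a Lyapunov function [1, 2]. Under suitable terminal conditions, the previous plan can be shifted by one step, and the optimal cost then falls by at least the stage cost. This suffices when the state weight $Q$ is positive definite. When $Q$ is singular, the stage cost may vanish away from the origin, and one adds a storage function supplied by a detectability or dissipativity hypothesis [3, 4, 5, 6].

Grammatico and Pannocchia [7] use a multiple of a polyhedral control Lyapunov function (PCLF) as terminal cost. They take the terminal set to be the maximal controllable set, represented as a sublevel set of the PCLF. Their main theorem [7, Thm. 20], stated for $Q\succeq0$, asserts exponential stability on that set for every horizon. Their proof has three stages:

1. The optimal cost is shown to be monotone in the horizon, and its limit is compared with the infinite-horizon cost.
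2. A positive definite solution of the Riccati equation gives a quadratic lower bound.
3. The general theorem [2, Thm. 2.24] is invoked.

The last stage needs a stage cost that is positive definite in the state, so singular $Q$ requires a further argument. Later designs with large terminal sets assume detectability [8] or observability [9].

Our aim is a proof of the theorem as stated that (i) needs none of these three stages, (ii) treats every $Q\succeq0$ alike, with no added hypothesis, and (iii) keeps the threshold on the terminal weight. We evaluate the PCLF along the whole predicted trajectory. Shifting the plan contracts this quantity. Re-optimizing may increase it, but only by an amount controlled by the cost saved. The simplification concerns the full statement: for $Q\succ0$ the textbook argument can already be cut to a few lines, and we do not shorten that special case (see Remark 6).

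The ingredients have precedents. The shifted plan is standard [1], as is the quadratic growth of a strongly convex function about its minimizer. Geometrically weighted maxima along trajectories are a classical way to build contracting norms [10]. The closest argument we know is that of Chisci, Rossiter and Zappa [11], who penalize corrections to a stabilizing linear feedback and deduce convergence from the decay of those corrections. Here the corrections are those between successive plans, and they do not appear in the cost. Lyapunov functions of both the state and the input sequence are used in suboptimal MPC [12, 13]. Our robustness proof is the classical comparison of trajectories over finite time windows, and it obtains continuity from convexity, as in [14].

Section 2 states the problem. Section 3 defines the Lyapunov function and proves the inequality. Section 4 derives nominal and robust stability, Section 5 gives two examples, and Section 6 concludes.

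*Notation.* $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ its closed unit ball. The largest eigenvalue of a symmetric matrix $Q$ is $\overline\lambda_Q$, and the largest entry of a vector $v$ is $\max(v)$.

## 2. Problem statement and technical background

The system and its constraints are

$$x^+=Ax+Bu,\qquad x\in\mathbb X\subset\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^m,$$

where $\mathbb X$ and $\mathbb U$ are compact convex sets containing the origin. The origin may lie on the boundary of $\mathbb U$. The stage cost is

$$\ell(x,u)\doteq x^\top Qx+u^\top Ru,\qquad Q\succeq0,\quad R\succ0 .$$

The maximal controllable set $\mathcal X_\infty$ consists of the initial states of all trajectories that respect the constraints and converge to the origin.

### 2.1. Polyhedral control Lyapunov functions

Let $F$ be a matrix with $\max(Fx)>0$ for all $x\ne0$, and put

$$g(x)\doteq\max(Fx),\qquad V_p(x)\doteq g(x)^2,\qquad \mathcal X_p\doteq\{x\mid g(x)\le1\}.$$

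The function $g$ is nonnegative, positively homogeneous and subadditive, so $V_p$ is convex. Since $g$ is continuous and positive on the unit sphere, there are $\alpha_1,\alpha_2>0$ with

$$\alpha_1\|x\|^2\le V_p(x)\le\alpha_2\|x\|^2. \tag{1}$$

The following assumption holds throughout.

**Assumption 1.** $\mathcal X_p\subseteq\mathbb X$, and $\mathcal X_p$ is $\lambda$-contractive for some $\lambda\in[0,1)$: each $x\in\mathcal X_p$ admits $u\in\mathbb U$ with $g(Ax+Bu)\le\lambda$.

There are then a map $\kappa_p:\mathcal X_p\to\mathbb U$ and constants $c,\alpha_3>0$ such that $f_p(x)\doteq Ax+B\kappa_p(x)$ satisfies, on $\mathcal X_p$,

$$g(f_p(x))\le\lambda g(x),\qquad \|\kappa_p(x)\|\le c\|x\|,\qquad V_p(f_p(x))\le V_p(x)-\alpha_3\|x\|^2. \tag{2}$$

Indeed, set $\kappa_p(0)=0$. For $x\neq0$, set $\kappa_p(x)=g(x)v\in\mathbb U$, where $v$ is an input given by Assumption 1 at $x/g(x)$. The first inequality follows from homogeneity, and the second from (1) and the boundedness of $\mathbb U$. The third holds for any $\alpha_3\le(1-\lambda^2)\alpha_1$.

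Fix any $\kappa_p$, $c$ and $\alpha_3$ satisfying (2). As in [7], the terminal weight obeys

$$\beta\ge\beta^*\doteq\frac{\overline\lambda_Q+c^2\overline\lambda_R}{\alpha_3}. \tag{3}$$

Then $\ell(x,\kappa_p(x))\le\beta\alpha_3\|x\|^2$, so for all $x\in\mathcal X_p$,

$$g(f_p(x))\le\lambda g(x),\qquad \ell(x,\kappa_p(x))+\beta V_p(f_p(x))\le\beta V_p(x). \tag{4}$$

We use (2) and (3) only through (4). Since (4) remains true when $\lambda$ is increased, we take $\lambda\in(0,1)$ from now on.

### 2.2. The finite-horizon problem

Fix a horizon $N\ge1$. A *plan from $x$* is a tuple $z=(x_0,\dots,x_N;u_0,\dots,u_{N-1})$ with $x_0=x$, $x_N\in\mathcal X_p$, and

$$x_{j+1}=Ax_j+Bu_j,\quad x_j\in\mathbb X,\quad u_j\in\mathbb U\qquad(0\le j<N).$$

The set $\mathcal Z$ of all plans is compact and convex. So is the feasible set $\mathcal X_N^p$, which consists of their initial states. The cost of a plan is

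$$J(z)\doteq\beta V_p(x_N)+\sum_{j=0}^{N-1}\ell(x_j,u_j).$$

For fixed $x\in\mathcal X_N^p$, the cost is continuous and strictly convex in the inputs. Hence there is a unique optimal plan $z^0(x)$, with cost $V^0(x)$. The controller, called MPC 1 in [7], applies the first input $\kappa_\beta(x)$ of this plan:

$$x^+=Ax+B\kappa_\beta(x). \tag{5}$$

**Remark 2.** In [7], $\mathcal X_p$ is identified with $\mathcal X_\infty$, with the understanding that it may be only an approximation. We keep the two sets distinct so as to cover both cases.

## 3. Proposed Lyapunov function

For a plan $z$ and a state $x\in\mathcal X_N^p$, define

$$G(z)\doteq\max_{0\le j\le N}\lambda^{-j}g(x_j),\qquad W(x)\doteq G(z^0(x))^2+\gamma J(z^0(x)),$$

where $\gamma$ is given by the next lemma.

**Lemma 3.** There is $\gamma>0$ such that, for every $x\in\mathcal X_N^p$ and every plan $z$ from $x$,

$$W(x)\le\lambda^{-1}G(z)^2+\gamma J(z). \tag{6}$$

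*Proof.* Write $z^0=z^0(x)$, with entries $x_j^0$ and $u_j^0$, and define $s\ge0$ by

$$s^2=\sum_{j=0}^{N-1}(u_j^0-u_j)^\top R\,(u_j^0-u_j).$$

The midpoint of $z^0$ and $z$ is a plan from $x$. Optimality of $z^0$, convexity of the state terms and the parallelogram law for the input terms give

$$J(z^0)\le J\big(\tfrac12(z^0+z)\big)\le\tfrac12J(z^0)+\tfrac12J(z)-\tfrac14s^2 .$$

Thus $s^2\le2(J(z)-J(z^0))$.

Both plans start at $x$, so each $x_j^0-x_j$ is a fixed linear function of the input differences. Hence $\lambda^{-j}g(x_j^0-x_j)\le Ls$ for $0\le j\le N$, with $L>0$ independent of $x$ and $z$. Subadditivity of $g$ gives $G(z^0)\le G(z)+Ls$. By convexity of the square,

$$G(z^0)^2\le\frac{G(z)^2}{\lambda}+\frac{L^2s^2}{1-\lambda}\le\frac{G(z)^2}{\lambda}+\frac{2L^2}{1-\lambda}\big(J(z)-J(z^0)\big).$$

This is (6) with $\gamma=2L^2/(1-\lambda)$. ∎

## 4. Stability analysis

### 4.1. Nominal stability

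Let $\psi(k;x)$ be the solution of (5) starting at $x$.

**Definition 4.** The origin of (5) is *exponentially stable* (ES) on $\mathcal X$ if there are $b\ge1$ and $\theta\in(0,1)$ such that $\psi(k;x)\in\mathcal X$ and $\|\psi(k;x)\|\le b\theta^k\|x\|$ for all $x\in\mathcal X$ and $k\ge0$.

**Theorem 5 (MPC 1).** Let Assumption 1 hold, and let $Q\succeq0$, $R\succ0$, $N\ge1$ and $\beta\ge\beta^*$. Then $\mathcal X_p\subseteq\mathcal X_N^p\subseteq\mathcal X_\infty$, and the origin of (5) is ES on $\mathcal X_N^p$. In particular, if $\mathcal X_p=\mathcal X_\infty$, as in [7, Thm. 20], the origin is ES on $\mathcal X_\infty$.

*Proof.* (*Bounds.*) Let $x\in\mathcal X_p$. By (4), applying $\kappa_p$ for $N$ steps gives a plan $z$ from $x$ with $G(z)=g(x)$ and, by telescoping, $J(z)\le\beta V_p(x)$. Hence $x\in\mathcal X_N^p$, and (6) yields $W(x)\le(\lambda^{-1}+\gamma\beta)V_p(x)$.

On $\mathcal X_N^p\setminus\mathcal X_p$ we have $V_p>1$, and $W$ is bounded because $\mathcal Z$ is compact. So there is $M\ge1$ such that

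$$V_p(x)\le G(z^0(x))^2\le W(x)\le MV_p(x)\qquad\text{for all }x\in\mathcal X_N^p, \tag{7}$$

where the first inequality is the term $j=0$ in $G$.

(*Decrease.*) Let $x\in\mathcal X_N^p$ and $z^0=z^0(x)$. The shifted tuple

$$z^+\doteq\big(x_1^0,\dots,x_N^0,f_p(x_N^0);\ u_1^0,\dots,u_{N-1}^0,\kappa_p(x_N^0)\big)$$

is a plan from $x^+=x_1^0$, so $x^+\in\mathcal X_N^p$. It satisfies

$$J(z^+)\le J(z^0),\qquad G(z^+)\le\lambda G(z^0). \tag{8}$$

The first inequality follows from (4) and $\ell\ge0$. For the second, each retained state moves down one index, which multiplies its weight by $\lambda$. The new state contributes $\lambda^{-N}g(f_p(x_N^0))\le\lambda\cdot\lambda^{-N}g(x_N^0)$.

Apply (6) to $z^+$, then use (8) and (7):

$$W(x^+)\le\lambda G(z^0)^2+\gamma J(z^0)=W(x)-(1-\lambda)G(z^0)^2\le\theta^2W(x),$$

where $\theta\doteq\sqrt{1-(1-\lambda)/M}\in(0,1)$. Iterating, and using (1) and (7), we obtain

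$$\|\psi(k;x)\|\le\sqrt{M\alpha_2/\alpha_1}\;\theta^k\|x\| .$$

This trajectory respects the constraints and tends to the origin, so $x\in\mathcal X_\infty$. ∎

**Remark 6.** The textbook proof keeps the term $-\ell(x,\kappa_\beta(x))$ that we discarded in (8). If $Q\succ0$, this term and the same two plans show that $V^0$ is a Lyapunov function, and Lemma 3 is unnecessary. For singular $Q$, the function $V^0$ need not even be positive definite (Section 5.1). In the proof above, the strict decrease comes entirely from the contraction of $g$, which is why the rank of $Q$ plays no role.

### 4.2. Inherent robustness

With a measurement error $e$ and a disturbance $d$, the closed loop becomes

$$x(k+1)=Ax(k)+B\kappa_\beta\big(x(k)+e(k)\big)+d(k). \tag{9}$$

We use the following notion from [12] and [7, Def. 25].

**Definition 7.** The origin of (9) is *strongly robustly exponentially stable* (SRES) on a compact set $\mathcal C\subseteq\mathcal X_p$ if there are $\bar b>0$ and $\bar\theta\in(0,1)$ with the following property. For each $\epsilon>0$ there is $\delta>0$ such that, whenever $x(0)\in\mathcal C$ and $e(k),d(k)\in\delta\mathbb B$ for all $k$, we have

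$$x(k)\in\mathcal X_p,\qquad x(k)+e(k)\in\mathcal X_p,\qquad\|x(k)\|\le\bar b\,\bar\theta^k\|x(0)\|+\epsilon\qquad(k\ge0).$$

**Theorem 8.** Assume the hypotheses of Theorem 5, and let $\mathcal O$ be the interior of $\mathcal X_p$.

(a) The origin of (9) is SRES on a compact set $\mathcal C\subseteq\mathcal X_p$ if and only if $\psi(k;x)\in\mathcal O$ for all $x\in\mathcal C$ and $k\ge0$.

(b) The origin is SRES on every set $\mathcal C=\{x\in\mathcal X_p\mid V^0(x)\le v\}$, $v>0$, that is contained in $\mathcal O$.

Part (b) is the robustness theorem of [7, Sec. 4.2].

*Proof.* (*Continuity.*) The function $V^0$ is convex, being a partial minimum of a convex function over a convex set. It is therefore continuous on $\mathcal O$. If $y_i\to y\in\mathcal O$, every limit point of $z^0(y_i)$ is a plan from $y$ with cost $V^0(y)$, and so equals $z^0(y)$. Since $\mathcal Z$ is compact, $z^0$ and $\kappa_\beta$ are continuous on $\mathcal O$.

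(*Necessity in (a).*) Suppose $\psi(k;x)\notin\mathcal O$ for some $x\in\mathcal C$ and some $k$. Set all perturbations to zero except $e(k)$. An arbitrarily small $e(k)$ then gives $x(k)+e(k)\notin\mathcal X_p$.

(*Sufficiency in (a).*) Take $b$ and $\theta$ from Theorem 5, and choose $r>0$ with $br\mathbb B\subset\mathcal O$. All nominal trajectories from the compact set $\mathcal K\doteq\mathcal C\cup r\mathbb B$ stay in $\mathcal O$. Choose an integer $T\ge1$ such that $b\theta^T\le1/2$ and $b\theta^T\|x\|\le r/2$ on $\mathcal K$.

For $k\le T$, regard $x(k)$ and $x(k)+e(k)$ as functions of $x(0)$ and of the perturbations up to time $T$. By induction on $k$, they are defined, continuous and $\mathcal O$-valued on a neighborhood of $\mathcal K\times\{0\}$. Fix $\eta\in(0,r/2]$. By compactness there is $\delta>0$ such that, for $x(0)\in\mathcal K$ and perturbations in $\delta\mathbb B$,

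$$x(k),\ x(k)+e(k)\in\mathcal O,\qquad\|x(k)-\psi(k;x(0))\|\le\eta\qquad(0\le k\le T). \tag{10}$$

In particular, $x(T)\in r\mathbb B\subseteq\mathcal K$ and $\|x(T)\|\le\frac12\|x(0)\|+\eta$. We may therefore apply (10) again from times $T,2T,\dots$. The inclusions then hold for all $k$, and $\|x(iT)\|\le2^{-i}\|x(0)\|+2\eta$. For $iT\le k<(i+1)T$ it follows that

$$\|x(k)\|\le b\|x(iT)\|+\eta\le2b\,2^{-k/T}\|x(0)\|+(2b+1)\eta .$$

Neither $b$ nor $T$ depends on $\eta$. Choosing $\eta\le\epsilon/(2b+1)$ proves SRES.

(*Part (b).*) The set $\mathcal C$ is a projection of $\{z\in\mathcal Z\mid x_0\in\mathcal X_p,\ J(z)\le v\}$, so it is compact. If $x\in\mathcal C$, then $V^0(x^+)\le v$ by (8). Suppose $g(x^+)>1$. Convexity and $V^0(0)=0$ would put $x^+/g(x^+)$ in $\mathcal C$. This point lies on the boundary of $\mathcal X_p$, contradicting $\mathcal C\subset\mathcal O$. Hence $x^+\in\mathcal C$, and (a) applies. ∎

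## 5. Examples

### 5.1. Example 1: a singular state weight

Let $x=(\xi_1,\xi_2)$ and

$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=0,\qquad R=1.$$

Take $\mathbb X=[-1,1]^2$, $\mathbb U=[-1,1]$ and $g(x)=\|x\|_\infty$, so that $\mathcal X_p=\mathcal X_\infty=\mathbb X$. The law $\kappa_p(x)=-\xi_1$ satisfies (2) with $c=1$ and $\alpha_3=1/2$, which gives $\beta^*=2$. Direct minimization yields

$$\kappa_\beta(x)=-\frac{\beta\,\xi_1}{1+N\beta},\qquad V^0(x)=\frac{\beta\,\xi_1^2}{1+N\beta}.$$

The closed loop is ES, as Theorem 5 asserts. However, $V^0$ vanishes on the $\xi_2$-axis, and the Riccati equation has no positive definite solution. Moreover, each point $(\xi_1,0)$ is an equilibrium of zero cost under $u=0$. Thus neither detectability nor strict dissipativity at the origin holds, and arguments based on them do not cover this case.

### 5.2. Example 2: a state-dependent terminal weight

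Theorem 5 concerns a constant weight. The variant MPC 1b of [7] instead uses

$$\beta^\star(x)=\frac{\overline\lambda_Q+c^2\overline\lambda_R}{\alpha_1(1-\lambda^\star(x)^2)},$$

where $\lambda^\star(x)$ is the best contraction factor of the set $\{y\mid g(y)\le g(x)\}$. If $c$ remains the constant in (2), the theorem does not extend to this variant.

Take $x^+=1.5x+u$ with $Q=0.1$, $R=1$, $N=1$, $\mathbb X=[-1,1]$, $\mathbb U=[-0.6,0.6]$ and $g(x)=|x|$. Then $\mathcal X_p=\mathcal X_\infty=\mathbb X$ and $\alpha_1=1$. The law $\kappa_p(x)=-0.6x$ gives $\lambda=0.9$ and $c=0.6$.

For $0<|x|\le0.4$ we have $\lambda^\star(x)=0$, so $\beta^\star(x)=0.46$. The constraints are inactive there, and the closed loop is $x^+=(1.5/1.46)\,x$, which is unstable. Hence [7, Thm. 24] fails with this reading of $c$. The reason is that faster contraction can require a larger gain.

## 6. Conclusions

With a contractive polyhedral terminal set, $R\succ0$ and a constant terminal weight $\beta\ge\beta^*$, exponential stability follows for every $Q\succeq0$ and every horizon from inequality (6). Applied to the plan generated by the contractive law, it bounds the Lyapunov function. Applied to the shifted plan, it gives the decrease. Inherent robustness then needs only continuity of the control law.

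We have not revisited the two remaining schemes of [7]. MPC 2 is stable directly by its contraction constraint, and the dual-mode scheme MPC 1a is analyzed there by means of the theorem proved here.
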